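# Quadratic Growth for Optimal Control Problems with Non-Unique Minimizers: A Dimension Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

An extremal lying in a continuum of extremals cannot pass the classical second order test for optimality. Gavriel and Vinter gave a test for weak local optimality in this situation, for problems without control or state constraints. We replace it by a comparison of two integers, and strengthen its conclusion. Control, state and endpoint constraints are allowed. We consider normal extremals near which the minimized Hamiltonian has a Lipschitz gradient, apart from finitely many simple transversal switchings at which the state constraints are inactive. Suppose that the extremal lies in a continuous one-to-one family of extremals whose dimension is at least the index plus the nullity of the second variation. Then it is a strong local minimizer, and the cost grows quadratically with the distance from the family. Neither controllability nor differentiability of the family is assumed.

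The criterion is also necessary for quadratic growth under the following further hypotheses: inactive state constraints, a constraint qualification, strict complementarity, attainment of the minimum of the Hamiltonian, and strict differentiability of the above gradient almost everywhere along the extremal.

**Keywords:** Optimal Control, Second Order Conditions, Non-Isolated Minimizers, Quadratic Growth, Bang-Bang Control.

## 1 Introduction

The Maximum Principle, and the numerical schemes based on it, deliver extremals. Whether a given extremal is locally optimal is a separate question, usually settled by showing that the second variation is coercive. That test certifies an isolated minimizer. It must therefore fail when the extremal is one of a continuum of processes with the same cost, as happens in autonomous periodic control [17] and in problems with a continuous symmetry.

Gavriel and Vinter [10, Thm. 4.2] devised a test for this situation. They suppose that the extremal lies in a constant cost family of extremals, and ask for positivity of the second variation only in directions whose endpoints are orthogonal to the family. There are no control, state or inequality constraints. Controllability, the strengthened Legendre condition and a rank condition on the endpoints of the family are assumed. The controls must vary continuously in $L^\infty$ along the family, which excludes even the time shifts of a discontinuous control. The conclusion is weak local optimality. Quadratic growth is not established, and is described there as unlikely to follow from conditions of this kind in general.

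In this paper we attach to an extremal an integer $\iota$, the index plus the nullity of its second variation. The extremal is required to be normal and piecewise regular, in the sense of hypothesis (H2) below. This admits regular arcs, saturated arcs, active state constraints and simple bang-bang switchings. It does not admit singular arcs or simultaneous switchings. There are two main results.

* If the extremal lies in a continuous one-to-one family of extremals with at least $\iota$ parameters, then it is a strong local minimizer with quadratic growth (Thm. 4.2). In particular, the optimal control conditions of [10] do imply quadratic growth (Cor. 4.4).
* The existence of such a family is *equivalent* to quadratic growth under a further hypothesis (H3), which excludes active state constraints and imposes strict complementarity, a constraint qualification and some additional regularity of the minimized Hamiltonian (Thm. 4.3).

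Quadratic growth at non-isolated minima of abstract programs was studied by Bonnans and Ioffe [4]; see also [5]. Their general conditions are imposed throughout a neighborhood in the solution set, whereas $\iota$ is computed at a single extremal. For $C^2$ functions in finite dimensions, Rebjock and Boumal [15] showed that quadratic growth is equivalent to the Morse–Bott property. Related equivalences are known for analytic functions on Banach spaces [7] and for the Gross–Pitaevskii energy [8]. Thm. 4.3 is a counterpart of these results for optimal control. It does not follow from them, because the problem is constrained, the minimized Hamiltonian need not be differentiable, and competing controls need not be close to the reference control.

Strong optimality has been treated in depth for bang-bang and broken extremals [2, 12, 13, 1], for state constraints [3] and for periodic variational problems [9]. These results require a non-degenerate second variation. If the family is the orbit of a symmetry, one can often impose a phase condition and appeal to them. For a general family one needs an estimate that holds uniformly at all nearby extremals, and this estimate (Prop. 6.2) is the main step here. It is akin to structural stability results such as [14].

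Several of our tools are borrowed. The idea of comparing a process with the member of the family lying in the same slice comes from [10]. The use of the minimized Hamiltonian in sufficient conditions follows Zeidan [18]. The switching terms in the second variation, and the jump condition for the Riccati equation, are those of [12, 13], written in Hamiltonian variables. The proof of necessity uses a Lyapunov–Schmidt reduction.

*Notation.* The supremum norm is written $\|\cdot\|$ and the $L^p$ norm $\|\cdot\|_p$. The endpoints of an arc are $e(x):=(x(0),x(T))$. We write $\zeta=(x,p)$, and $\nabla$ applied to a Hamiltonian denotes the gradient in $\zeta$. A map $F$ is *strictly differentiable* at $\bar\zeta$, with derivative $M$, if $F(\zeta)-F(\zeta')=M(\zeta-\zeta')+o(|\zeta-\zeta'|)$ as $\zeta,\zeta'\to\bar\zeta$. The letter $C$ denotes constants that may change from line to line.

## 2 Problem Formulation and Preliminary Concepts

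We study the problem

$$(P)\ \begin{cases}\text{Minimize } J(x,u):=c(e(x))+\int_0^T L(t,x(t),u(t))\,dt\\ \text{over } x\in W^{1,1}([0,T];\mathbb R^n) \text{ and measurable } u, \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\\ g_j(t,x(t))\le 0\quad\text{for all } t\in[0,T],\ j=1,\dots,l,\\ m_j(e(x))=0\ \ (j\in I_=),\qquad m_j(e(x))\le0\ \ (j\in I_\le).\end{cases}$$

A pair $(x,u)$ that satisfies the constraints, and along which $L$ is integrable, is an *admissible process*. Throughout we assume:

**(H1)** The functions $c$ and $m$ are of class $C^2$, and $g,g_x,g_{xx}$ are continuous. The functions $f$ and $L$ are measurable in $t$, continuous in $(x,u)$ and differentiable in $x$. The multifunction $U(\cdot)$ is measurable, with non-empty closed values in a Euclidean space.

Put
$$H(t,x,p,u):=L(t,x,u)+p\cdot f(t,x,u),\qquad \mathcal H(t,x,p):=\inf_{u\in U(t)}H(t,x,p,u),$$
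and $h(\cdot\,;\nu):=c+\nu\cdot m$. A (normal) *extremal* $E=(x,u,p,\nu,\mu)$ consists of an admissible process and multipliers with the following properties. For $j\in I_\le$ we have $\nu_j\ge0$ and $\nu_jm_j(e(x))=0$. Each $\mu_j$ is a finite non-negative measure supported in $\{t: g_j(t,x(t))=0\}$. Finally,
$$p(t)=p(0-)-\int_0^tH_x\,ds-\int_{[0,t]}g_x^T\,d\mu,\qquad (-p(0-),p(T))=\nabla h(e(x);\nu),$$
$$H(t,x(t),p(t),u(t))=\mathcal H(t,x(t),p(t))\quad\text{a.e.}$$

Fix an extremal $\bar E=(\bar x,\bar u,\bar p,\bar\nu,\bar\mu)$, with cost $\bar J$. Its *completed graph* is the compact set
$$\mathcal G:=\Big\{\Big(t,\ \bar x(t),\ \bar p(t-)-\sum_js_j\nabla_xg_j(t,\bar x(t))\Big): t\in[0,T],\ 0\le s_j\le\bar\mu_j(\{t\})\Big\}.$$
We measure the distance of another extremal from $\bar E$ by
$$d(E):=\sup_t\operatorname{dist}\big((t,\zeta(t)),\mathcal G\big)+|\nu-\bar\nu|+\|\mu-\bar\mu\|_*,$$
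where $\|\cdot\|_*$ is the norm dual to that of the Lipschitz functions. If $d(E_k)\to0$, then $x_k\to\bar x$ uniformly, $\mu_k\to\bar\mu$ weakly\*, and $\zeta_k(t_k)\to\bar\zeta(t)$ whenever $t_k\to t$ and $t$ is not an atom of $\bar\mu$. Without state constraints, $d(E_k)\to 0$ just means that $(x_k,p_k,\nu_k)$ converges uniformly.

Let $\mathcal S$ be the set of state trajectories of admissible processes with cost $\bar J$. We say that *quadratic growth* holds if there are $\kappa,\epsilon>0$ such that
$$J(x,u)\ge\bar J+\kappa\inf_{x'\in\mathcal S}\|x-x'\|^2$$
for all admissible processes with $\|x-\bar x\|\le\epsilon$. If this holds with $\kappa=0$, then $(\bar x,\bar u)$ is a *strong local minimizer*. No restriction is placed on $u-\bar u$. We shall also estimate the Weierstrass excess
$$W(x,u;p):=\int_0^T\big[H(t,x,p,u)-\mathcal H(t,x,p)\big]\,dt\ \ge 0 .$$

## 3 Second Order Conditions

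Our structural hypothesis concerns $\mathcal H$ near $\mathcal G$.

**(H2)** There are times $0=\tau_0<\dots<\tau_{N+1}=T$ with $N\ge0$, a number $\delta_0>0$ less than half the smallest gap between them, a constant $K$, a relatively open neighborhood $\mathcal O$ of $\mathcal G$, and functions $\mathcal H^0,\dots,\mathcal H^N$, with $\mathcal H^i$ defined on
$$\mathcal O_i:=\{(t,\zeta)\in\mathcal O:\tau_i-\delta_0<t<\tau_{i+1}+\delta_0\},$$
such that the following hold.

(a) At each point of $\mathcal O$, $\mathcal H$ is the least of the one or two functions $\mathcal H^i$ defined there. Each $\mathcal H^i$ is measurable in $t$ and differentiable in $\zeta$, and $\nabla\mathcal H^i$ is bounded by $K$ and $K$-Lipschitz in $\zeta$.

(b) For $1\le i\le N$, the functions $\mathcal H^{i-1}$ and $\mathcal H^i$ are of class $C^1$ on $\mathcal O_{i-1}\cap\mathcal O_i$. Their difference $\sigma_i:=\mathcal H^{i-1}-\mathcal H^i$ vanishes at $(\tau_i,\bar\zeta(\tau_i))$ and satisfies
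$$\partial_t\sigma_i+\partial_x\sigma_i\cdot\mathcal H^i_p-\partial_p\sigma_i\cdot\mathcal H^i_x\ \ge\ 1/K\tag{1}$$
on that set. The state constraints are inactive along $\bar x$ for $|t-\tau_i|\le\delta_0$.

Write $D_i$ for the left side of (1), and $(\gamma_i,b_i)$ for $(\partial_x\sigma_i,\partial_p\sigma_i)$, both evaluated at $(\tau_i,\bar\zeta(\tau_i))$.

A bounded measurable symmetric matrix function $M(\cdot)$ is a *lower Hessian* if, for a.e. $t$,
$$\mathcal H(t,\zeta+w)-\mathcal H(t,\zeta)-\nabla\mathcal H(t,\zeta)\cdot w\ \ge\ \tfrac12w\cdot M(t)w-o(|w|^2)\tag{2}$$
as $\zeta\to\bar\zeta(t)$ and $w\to0$. One always exists, namely $-KI$. We call $M$ *exact* if, for a.e. $t$, $\nabla\mathcal H(t,\cdot)$ is strictly differentiable at $\bar\zeta(t)$ with derivative $M(t)$. Two standard cases are recorded next. The three results of this section are proved in the Appendix.

**Proposition 3.1.** *Suppose that $f$, $L$ and their derivatives in $(x,u)$ up to order two are continuous, and that the sets $U(t)$ are polytopes contained in a fixed ball.*

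*(i) Suppose that $H_{uu}$ is uniformly positive definite for $(t,\zeta)$ near $\mathcal G$ and $u\in U(t)$. Let $F(t)$ be the face of $U(t)$ on which $u\mapsto H_u(t,\bar\zeta(t),\bar u(t))\cdot u$ is least, and let the columns of $X(t)$ be a basis of the subspace parallel to $F(t)$. Then (H2) holds with $N=0$, and*
$$M=H_{\zeta\zeta}-H_{\zeta u}X(X^TH_{uu}X)^{-1}X^TH_{u\zeta},$$
*evaluated along $\bar E$, is a lower Hessian. It is exact if $\bar u(t)$ lies in the relative interior of $F(t)$ for a.e. $t$.*

*(ii) Suppose that $U$ is constant, that $f$ and $L$ are of class $C^2$ and affine in $u$, and that no state constraint is active. Suppose that exactly one vertex of $U$ minimizes $H$ along $\bar E$, except at finitely many interior times. At each of these, suppose that exactly two vertices do so, and that the difference of their Hamiltonians has non-zero time derivative. Then (H2) holds and $M=H_{\zeta\zeta}$ is exact.*

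Fix a lower Hessian. Since $\mathcal H$ is concave in $p$, we can write
$$M=\begin{bmatrix}Q&A^T\\A&-B^2\end{bmatrix},\qquad B=B^T\ge0 .$$
To each $z=(y_0,v,\xi)$ in $Z:=\mathbb R^n\times L^2([0,T];\mathbb R^n)\times\mathbb R^N$ we attach the piecewise absolutely continuous arc $y$ defined by
$$\dot y=Ay+Bv,\qquad y(0)=y_0,\qquad y(\tau_i+)-y(\tau_i-)=\xi_ib_i .\tag{3}$$
Put $y_i^{av}:=\frac12(y(\tau_i-)+y(\tau_i+))$, and let $\bar h''$ be the Hessian of $h(\cdot\,;\bar\nu)$ at $e(\bar x)$. The *second variation* is
$$\Omega(z):=\Omega_0(y)+\|v\|_2^2+\sum_{i=1}^N\big(D_i\xi_i^2+2\xi_i\,\gamma_i\cdot y_i^{av}\big),$$
where
$$\Omega_0(y):=e(y)\cdot\bar h''e(y)+\int_0^Ty\cdot Qy\,dt+\sum_j\int y\cdot \nabla_x^2g_j\,y\,d\bar\mu_j .$$
Here and below, derivatives of $g$ and $m$ are evaluated along $\bar x$ unless indicated otherwise. Let $I_+:=I_=\cup\{j\in I_\le:\bar\nu_j>0\}$. The *critical subspace* $\mathcal C\subset Z$ is defined by
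$$\nabla m_j\cdot e(y)=0\quad(j\in I_+),\qquad \nabla_xg_j\cdot y=0\ \text{ on }\operatorname{supp}\bar\mu_j\quad(j=1,\dots,l).$$
The *extended index* is
$$\iota:=\sup\{\dim Y: Y\text{ is a subspace of }\mathcal C\text{ on which }\Omega\le0\}.$$
It is the index plus the nullity of $\Omega$ on $\mathcal C$. The following lemma belongs to Hestenes' theory of Legendre forms [11].

**Lemma 3.2.** *The number $\iota$ is finite. There are $z^1,\dots,z^\iota\in\mathcal C$, with $L^2$-orthonormal arcs $\phi_1,\dots,\phi_\iota$, and numbers $\lambda_j\le0$, such that, with $\Lambda y:=\big(\int_0^T\phi_j\cdot y\,dt\big)_{j=1}^\iota$:*

*(i) $\Omega(z^j,z)=\lambda_j(\Lambda y)_j$ for all $z\in\mathcal C$, where $\Omega(\cdot,\cdot)$ is the associated bilinear form;*

*(ii) $\Omega(z)>0$ for all non-zero $z\in\mathcal C$ with $\Lambda y=0$.*

The number $\iota$ can often be computed from a Riccati equation, without any controllability assumption.

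**Proposition 3.3.** *Let $\bar\mu=0$. Suppose that a symmetric, piecewise absolutely continuous matrix function $P$ satisfies*
$$\dot P+PA+A^TP+Q=PB^2P,\qquad P(\tau_i-)=P(\tau_i+)-k_ik_i^T/\chi_i,$$
*where $k_i:=\gamma_i+P(\tau_i+)b_i$ and $\chi_i:=D_i+b_i\cdot k_i>0$. Let $\Phi$ be the transition matrix of*
$$\dot y=(A-B^2P)y,\qquad y(\tau_i+)=(I-b_ik_i^T/\chi_i)\,y(\tau_i-),$$
*and put*
$$G:=\int_0^T\Phi(T,t)B^2\Phi(T,t)^Tdt+\sum_i\chi_i^{-1}\Phi(T,\tau_i+)b_ib_i^T\Phi(T,\tau_i+)^T .$$
*For $y_0,w\in\mathbb R^n$ write $e=(y_0,\Phi(T,0)y_0+G^{1/2}w)$. Then $\iota$ is the number of non-positive eigenvalues of the form*
$$|w|^2+e\cdot\big(\bar h''+\operatorname{diag}(P(0),-P(T))\big)e$$
*on the subspace $\{(y_0,w):\nabla m_j\cdot e=0,\ j\in I_+\}$.*

## 4 Necessary and Sufficient Conditions for Non-Unique Minimizers

**Definition 4.1.** The extremal $\bar E$ *lies in an $r$-parameter family* if there are extremals $E^\alpha$, indexed by an open ball about the origin of $\mathbb R^r$, such that $E^0=\bar E$, the map $\alpha\mapsto x^\alpha$ is one-to-one and continuous in the supremum norm, and $d(E^\alpha)\to0$ as $\alpha\to0$.

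**Theorem 4.2.** *Assume (H1) and (H2), and let $\iota$ be computed from any lower Hessian. Suppose that $\bar E$ lies in an $r$-parameter family with $r\ge\iota$. Then $r=\iota$, and for every sufficiently small ball $\mathcal A$ about the origin there are $\kappa,\epsilon>0$ such that:*

*(i) $J(x^\alpha,u^\alpha)=\bar J$ for all $\alpha\in\mathcal A$;*

*(ii) every admissible process with $\|x-\bar x\|\le\epsilon$ satisfies, for some $\alpha\in\mathcal A$,*
$$J(x,u)-\bar J\ \ge\ \kappa\big(\|x-x^\alpha\|^2+W(x,u;p^\alpha)\big).$$

*In particular, $(\bar x,\bar u)$ is a strong local minimizer and quadratic growth holds.*

For the converse we need a further hypothesis.

**(H3)** (a) No state constraint is active along $\bar x$, and $\bar\nu_j>0$ for every active endpoint inequality.

(b) The lower Hessian $M$ is exact, and the infimum defining $\mathcal H$ is attained at every point of $\mathcal O$.

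(c) The map $z\mapsto(\nabla m_j\cdot e(y))_{j\in I_+}$, defined on $Z$, is onto.

**Theorem 4.3.** *Assume (H1)–(H3). There are admissible processes $(x^\beta,u^\beta)$, defined for $\beta$ near $0\in\mathbb R^\iota$, with the following properties. The map $\beta\mapsto x^\beta$ is Lipschitz, $x^0=\bar x$ and $\Lambda(x^\beta-\bar x)=\beta$. The function $V(\beta):=J(x^\beta,u^\beta)$ is of class $C^1$ and $V(0)=\bar J$. For some $\kappa>0$,*
$$J(x,u)\ge V(\beta)+\kappa\|x-x^\beta\|^2,\qquad\beta=\Lambda(x-\bar x),\tag{4}$$
*for all admissible processes with $\|x-\bar x\|$ small. Hence $(\bar x,\bar u)$ is a strong local minimizer if and only if $0$ is a local minimizer of $V$. Moreover, the following are equivalent:*

*(a) quadratic growth holds;*

*(b) $\bar E$ lies in an $\iota$-parameter family;*

*(c) $V$ is constant near $0$.*

*When they hold, $\Omega\ge0$ on $\mathcal C$, so that $\iota$ is the nullity of $\Omega$.*

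We now specialize Thm. 4.2 to the setting of [10]. There are no control, state or inequality constraints. A *weak extremal* is defined as an extremal, but with $H_u=0$ in place of the minimum condition. The classical second variation is denoted by $J_A$.

**Corollary 4.4.** *Let $f$, $L$ and their derivatives in $(x,u)$ up to order two be continuous. Let $(x^\alpha,u^\alpha,p^\alpha,\nu^\alpha)$, for $\alpha$ near $0\in\mathbb R^r$, be weak extremals depending continuously on $\alpha$ in $L^\infty$, with $(x^0,u^0)=(\bar x,\bar u)$. Assume that $\bar u$ is bounded, that $H_{uu}$ is uniformly positive definite along the reference extremal, and that $\alpha\mapsto e(x^\alpha)$ is of class $C^1$ with derivative $\Gamma$ of rank $r$ at $0$. Suppose that $J_A>0$ at every non-zero solution of the linearized dynamics and endpoint constraints with $\Gamma^Te(y)=0$.*

*Then, for some $\kappa>0$, every admissible process with $\|x-\bar x\|+\|u-\bar u\|_\infty$ small satisfies*
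$$J(x,u)-\bar J\ge\kappa\big(\|x-x^\alpha\|^2+\|u-u^\alpha\|_2^2\big)\quad\text{for some }\alpha .$$

**Comments.**

(i) The hypotheses of [10, Thm. 4.2] imply those of the corollary. The Riccati solution assumed there gives $J_A>0$ when $e(y)=0$. The matrix condition gives it when $e(y)\ne0$, because that matrix represents the minimum of $J_A$ for given endpoints [10, Lemma 6.1].

(ii) The theorem in [10] is stated for a pure endpoint cost, but applied to problems with a running cost. We follow the latter reading. If $L=0$, then controllability and $H_u=0$ force $p=0$, which is incompatible with $H_{uu}>0$.

(iii) Def. 4.1 allows all members of the family to have the same endpoints, as do the meridians of a sphere. It does not require them to have the same cost. They must, however, be extremals. The function $x_2(x_2-x_1^2)$ is constant on the $x_1$-axis and has $\iota=1$ at the origin, but it has no local minimum there.

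## 5 An Abstract Framework

The role of the dimension is explained by the following two results.

**Theorem 5.1.** *Let $X$ be a set with a pseudometric $\varrho$, let $J:X\to\mathbb R$ be any function, and let $\Lambda:X\to\mathbb R^\iota$ be continuous. Let $\alpha\mapsto z^\alpha$ be a continuous map into $X$ from an open ball $\mathcal A$ about $0\in\mathbb R^r$, with $\varrho(z^\alpha,z^{\alpha'})>0$ for $\alpha\ne\alpha'$. Suppose that $r\ge\iota$ and that, for some $\kappa>0$,*
$$J(z)-J(z^\alpha)+\kappa^{-1}|\Lambda z-\Lambda z^\alpha|^2\ge\kappa\,\varrho(z,z^\alpha)^2\qquad(z\in X,\ \alpha\in\mathcal A).$$
*Then $r=\iota$ and $J(z^\alpha)$ is constant. Moreover, for each $z$ near $z^0$ there is $\alpha\in\mathcal A$ with $\Lambda z^\alpha=\Lambda z$.*

*Proof.* Apply the inequality to two members of the family, in both orders. This gives
$$\kappa\,\varrho(z^\alpha,z^{\alpha'})\le|\Lambda z^\alpha-\Lambda z^{\alpha'}|,\qquad |J(z^\alpha)-J(z^{\alpha'})|\le\kappa^{-1}|\Lambda z^\alpha-\Lambda z^{\alpha'}|^2 .$$
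By the first relation, $\alpha\mapsto\Lambda z^\alpha$ is a continuous injection of $\mathcal A$ into $\mathbb R^\iota$. By Brouwer's theorem on invariance of domain, $r=\iota$ and the image is open. Continuity of $\Lambda$ now gives the last assertion. By the second relation, the cost, regarded as a function on the image, has derivative zero everywhere. The image is connected, so the cost is constant. $\square$

The second result is a variant of the implication from quadratic growth to the Morse–Bott property in [15]. It needs a second derivative at one point only.

**Theorem 5.2.** *Let $V$ be of class $C^1$ near $0\in\mathbb R^\iota$, and let $\nabla V$ be strictly differentiable at $0$ with negative semidefinite derivative. Put $S_0:=\{V=V(0)\}$. If $V(\beta)\ge V(0)+\kappa\operatorname{dist}(\beta,S_0)^2$ near $0$, for some $\kappa>0$, then $V$ is constant near $0$.*

*Proof.* The origin is a local minimizer, so the derivative of $\nabla V$ there is zero. By strict differentiability, $\nabla V$ is $\kappa$-Lipschitz near $0$. Take $\beta$ small, and let $\beta'$ be a nearest point of $S_0$. Then $|\beta'|\le2|\beta|$, so $\beta'$ is a local minimizer and $\nabla V(\beta')=0$. Hence
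$$\kappa|\beta-\beta'|^2\le V(\beta)-V(0)\le\tfrac\kappa2|\beta-\beta'|^2,$$
and $\beta=\beta'$. $\square$

## 6 Proof of Theorems 4.2 and 4.3

### 6.1 An expansion about nearby extremals

Given $a\in L^\infty([0,T];\mathbb R^n)$, an *$a$-extremal* is an extremal for the problem in which $L$ is replaced by $L+a(t)\cdot x$. The symbols $H$, $\mathcal H$ and $J$ keep their original meaning. Let $E'=(x',u',p',\nu',\mu')$ be an $a$-extremal, let $(x,u)$ be admissible, and put $\Delta:=x-x'$. Define
$$\begin{aligned}\delta J&:=J(x,u)-J(x',u')+\textstyle\int_0^Ta\cdot\Delta\,dt,\\ \mathcal B(t;w)&:=\mathcal H(t,\zeta'(t)+w)-\mathcal H(t,\zeta'(t))-\nabla H(t,\zeta'(t),u'(t))\cdot w,\\ \mathcal T&:=h(e(x);\nu')-h(e(x');\nu')-\nabla h(e(x');\nu')\cdot e(\Delta)\\&\qquad+\textstyle\int\big[g(t,x)-g(t,x')-g_x(t,x')\Delta\big]\cdot d\mu',\\ S&:=-\nu'\cdot m(e(x))-\textstyle\int g(t,x)\cdot d\mu'\ \ge0 .\end{aligned}$$
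Take any measurable $q$, and suppose that $d(E')$, $\|\Delta\|$ and $\|q\|$ are small. Then
$$\delta J=\mathcal T+S+W(x,u;p'+q)+\int_0^T\mathcal B(t;(\Delta,q))\,dt-\int_0^Tq\cdot\dot\Delta\,dt .\tag{5}$$
To see this, substitute $L(t,x,u)=H(t,x,p'+q,u)-(p'+q)\cdot\dot x$ and $L(t,x',u')=\mathcal H(t,\zeta')-p'\cdot\dot x'$. Then integrate $p'\cdot\dot\Delta$ by parts, and use the costate, transversality and complementarity conditions.

**Lemma 6.1.** *Let $d(E')+\|a\|_\infty$ be sufficiently small. Then on $(\tau_i-\delta_0,\tau_i+\delta_0)$ the function $t\mapsto\sigma_i(t,\zeta'(t))$ has derivative at least $1/(2K)$, and has exactly one zero $\theta_i$. As $d(E')+\|a\|_\infty\to0$ and $t\to\tau_i$, the zero tends to $\tau_i$ and the derivative tends to $D_i$.*

*If $w(\cdot)$ is measurable and $\|w\|$ is small, then*
$$\mathcal B(t;w(t))=\mathcal B^0(t)-\sum_in_i(t),\qquad|\mathcal B^0(t)|\le\tfrac K2|w(t)|^2 .$$
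*Here $n_i(t)\ge 0$ is the positive part of $\sigma_i(t,\zeta'(t)+w(t))$ for $t<\theta_i$, its negative part for $t>\theta_i$, and zero outside the above interval. It is at most $2K\|w\|$, and it vanishes for $|t-\theta_i|>4K^2\|w\|$.*

*Proof.* For a.e. $t$, the function $H(t,\cdot,u'(t))$ majorizes $\mathcal H(t,\cdot)$ and agrees with it at $\zeta'(t)$. Its gradient there is therefore a convex combination of the gradients of those $\mathcal H^i$ that attain the minimum.

On $(\tau_i-\delta_0,\tau_i+\delta_0)$ the measure $\mu'$ vanishes, and the gradient has the form $\nabla\mathcal H^i+s(t)\nabla\sigma_i$. When we differentiate $\sigma_i(t,\zeta'(t))$, the terms containing $s$ cancel. The derivative is thus the left side of (1) minus $\partial_p\sigma_i\cdot a$. Since $|\nabla\sigma_i|\le2K$ and $\sigma_i(\tau_i,\zeta'(\tau_i))\to0$, the first assertions follow.

Consequently exactly one piece attains the minimum along $E'$, for a.e. $t$. Let $\mathcal B^0$ be its first order Taylor remainder. The decomposition follows from
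$$\min\{\mathcal H^{i-1},\mathcal H^i\}=\mathcal H^{i-1}-\sigma_i^+=\mathcal H^i-\sigma_i^- .$$
The bounds on $n_i$ follow from $|\sigma_i(t,\zeta'(t))|\ge|t-\theta_i|/(2K)$. $\square$

In particular, $\int\mathcal B\,dt\ge-C\|w\|^2$. Taking $q=0$ in (5), we obtain
$$\delta J\ge W(x,u;p')-C\|\Delta\|^2 ,\tag{6}$$
with $C$ independent of $E'$, $a$ and $(x,u)$.

### 6.2 The uniform estimate

**Proposition 6.2.** *Assume (H1) and (H2). There are $\kappa,\epsilon>0$ such that*
$$\delta J+\kappa^{-1}|\Lambda\Delta|^2\ \ge\ \kappa\big(\|\Delta\|^2+W(x,u;p')\big)\tag{7}$$
*for every $a$-extremal $E'$ with $d(E')+\|a\|_\infty\le\epsilon$ and every admissible process with $\|x-\bar x\|\le\epsilon$.*

*Proof.* It suffices to prove (7) without the term $W$, since that term can be restored by taking a convex combination with (6). If the assertion fails, there are $a_k$-extremals $E_k$ with $d(E_k)+\|a_k\|_\infty\to0$, and admissible processes with trajectories $x_k+\Delta_k\to\bar x$, such that
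$$\delta J_k+k|\Lambda\Delta_k|^2<\|\Delta_k\|^2/k .$$
By (6), $\epsilon_k:=\|\Delta_k\|$ is positive. Put $y_k:=\Delta_k/\epsilon_k$. Take any uniformly bounded measurable functions $q_k$, and write $w_k:=(y_k,q_k)$. Identity (5), with $q=\epsilon_kq_k$, gives for large $k$
$$k|\Lambda y_k|^2+\epsilon_k^{-2}\Big(\mathcal T_k+S_k+\int_0^T\mathcal B_k(t;\epsilon_kw_k)\,dt\Big)-\int_0^Tq_k\cdot\dot y_k\,dt\le\frac1k .\tag{8}$$
The argument consists of making several choices of $q_k$ in (8).

We first refine Lemma 6.1. Suppose that $|(\gamma_i,b_i)\cdot w_k(t)-\ell|\le\eta$ on a fixed neighborhood of $\tau_i$, for all large $k$. For $|t-\theta_{k,i}|=O(\epsilon_k)$ we have, uniformly,
$$\sigma_i(t,\zeta_k+\epsilon_kw_k)=D_i(t-\theta_{k,i})+\epsilon_k(\gamma_i,b_i)\cdot w_k+o(\epsilon_k).$$
Integrating on the two sides of $\theta_{k,i}$ gives
$$\limsup_k\ \epsilon_k^{-2}\int n_{k,i}\,dt\le\frac{(|\ell|+\eta)^2+\eta^2}{2D_i}.\tag{9}$$

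*Step 1: compactness.* We have $|\mathcal T_k|\le C\epsilon_k^2$. The choice $q_k=0$ gives $S_k\le C\epsilon_k^2$ and $\Lambda y_k\to0$. The choice $q_k=-\dot y_k/|\dot y_k|$, with $0/0:=0$, gives $\|\dot y_k\|_1\le C$. By Helly's theorem, a subsequence of $y_k$ converges pointwise to a function $y$ of bounded variation.

Let $I$ be an interval. Let $\Pi$ be an orthogonal projection such that $\Pi b_i=0$ whenever $\tau_i$ lies in the closure of $I$. Choose $q_k=-|I|^{-1/2}\,\Pi\dot y_k/|\Pi\dot y_k|$ on $I$, and $q_k=0$ elsewhere. Then $\|w_k\|_2^2\le T+1$, and $|(\gamma_i,b_i)\cdot w_k|\le|\gamma_i|$ near each $\tau_i$. From (8), (9) and Lemma 6.1 we obtain
$$\limsup_k\int_I|\Pi\dot y_k|\,dt\le C|I|^{1/2},\tag{10}$$
with $C$ independent of $I$.

For small $\delta>0$, let $\mathcal I_\delta$ be the union of the intervals $[\tau_i-\delta,\tau_i+\delta]$, $1\le i\le N$. Taking $\Pi$ to be the identity in (10), we see that $y$ is continuous except at the switching times, and that $y_k\to y$ uniformly outside $\mathcal I_\delta$.

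Next take $\Pi=\Pi_i$, the projection onto $b_i^\perp$. Then (10) shows that $\Pi_iy$ is continuous at $\tau_i$, so the jump $[y]_i:=y(\tau_i+)-y(\tau_i-)$ is a multiple of $b_i$. Choose $\rho_i\in\mathbb R$ with $\gamma_i+\rho_ib_i=\Pi_i\gamma_i$. By (10) again, for $k$ large,
$$\big|(\gamma_i+\rho_ib_i)\cdot(y_k(t)-y_i^{av})\big|\le C\sqrt\delta\qquad\text{for }|t-\tau_i|\le\delta .\tag{11}$$
The measures $\mu_k$ vanish near the switching times, so
$$\epsilon_k^{-2}\mathcal T_k\to\tfrac12\Big(\Omega_0(y)-\int_0^Ty\cdot Qy\,dt\Big).\tag{12}$$

*Step 2: the limit solves (3), and $\Omega\le0$.* Fix a continuous function $q$ and vectors $s_i\in\mathbb R^n$. Choose $q_k=q$ outside $\mathcal I_\delta$, and $q_k=s_i+\rho_iy_k$ on $[\tau_i-\delta,\tau_i+\delta]$.

Outside $\mathcal I_\delta$ we have $\zeta_k(t)\to\bar\zeta(t)$ a.e. By (2) and Fatou's lemma, the lower limit of $\epsilon_k^{-2}\int\mathcal B_k\,dt$ over this set is at least $\frac12\int(y,q)\cdot M(y,q)\,dt$. On the same set, $\int q\cdot\dot y_k\,dt\to\int q\cdot dy$.

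On $\mathcal I_\delta$, the term $\mathcal B^0_k$ contributes $O(\delta)$, and $q_k\cdot\dot y_k$ is the derivative of $s_i\cdot y_k+\frac12\rho_i|y_k|^2$. By (11), estimate (9) applies with $\eta=C\sqrt\delta$ and with $\ell$ equal to
$$\ell_i:=\gamma_i\cdot y_i^{av}+b_i\cdot(s_i+\rho_iy_i^{av}).$$
Let $k\to\infty$ in (8), and then let $\delta\to0$. Using (12), we find
$$\tfrac12\Omega_0(y)+\Big\{-\mathcal F(q)-\tfrac12\|Bq\|_2^2\Big\}+\sum_i\Big\{-(s_i+\rho_iy_i^{av})\cdot[y]_i-\frac{\ell_i^2}{2D_i}\Big\}\le0 .\tag{13}$$
Here $\mathcal F(q):=\int q\cdot(dy-Ay\,dt)$, the integral being taken over the complement of $\{\tau_1,\dots,\tau_N\}$.

Replacing $q$ by its scalar multiples in (13) shows that $|\mathcal F(q)|\le C\|Bq\|_2$. By the Riesz theorem, $\mathcal F(q)=\int v\cdot Bq\,dt$ for some $v$ in the $L^2$ closure of $\{Bq: q\text{ continuous}\}$. Hence $y$ is absolutely continuous between switching times, with $\dot y=Ay+Bv$. The supremum over $q$ of the first bracket in (13) is $\frac12\|v\|_2^2$.

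If $b_i\neq0$, define $\xi_i$ by $[y]_i=\xi_ib_i$, and choose $s_i$ so that $\ell_i=-D_i\xi_i$. If $b_i=0$, then $[y]_i=0$, and we define $\xi_i:=-\ell_i/D_i$. In both cases the $i$th bracket in the sum equals
$$-\xi_i(\ell_i-\gamma_i\cdot y_i^{av})-\frac{\ell_i^2}{2D_i}=\tfrac12D_i\xi_i^2+\xi_i\,\gamma_i\cdot y_i^{av}.$$
Thus $z:=(y(0),v,\xi)$ has the arc $y$, and $\Omega(z)\le0$.

*Step 3: the limit is zero.* Let $j\in I_+$. For large $k$ we have $m_j(e(x_k))=0$. We also have $m_j(e(x_k+\Delta_k))=O(\epsilon_k^2)$, either because the constraint is an equality or because $S_k\le C\epsilon_k^2$. Hence $\nabla m_j\cdot e(y)=0$.

Similarly, $\int|g_j(t,x_k+\Delta_k)|\,d\mu_{k,j}\le S_k$, and $g_j(t,x_k)=0$ on the support of $\mu_{k,j}$. Divide by $\epsilon_k$ and pass to the limit. This gives $\int|\nabla_xg_j\cdot y|\,d\bar\mu_j=0$.

So $z\in\mathcal C$. Since $\Lambda y=0$ and $\Omega(z)\le0$, Lemma 3.2(ii) gives $z=0$.

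*Step 4: no concentration at the switching times.* We now know that $y_k\to0$ uniformly outside $\mathcal I_\delta$, while $\|y_k\|=1$. If $N=0$, this is a contradiction. Otherwise $\int_{\mathcal I_\delta}|\dot y_k|\,dt\ge1$ for large $k$.

Take $s\in(0,1]$. Choose $q_k=\rho_iy_k-s\,\dot y_k/|\dot y_k|$ on $[\tau_i-\delta,\tau_i+\delta]$, and $q_k=0$ outside $\mathcal I_\delta$. Then
$$-\int_0^Tq_k\cdot\dot y_k\,dt\ge s-o(1).$$
By (11), estimate (9) applies with $\ell=0$ and $\eta=C(\sqrt\delta+s)$. The term $\mathcal B_k^0$ contributes $O(\delta)+o(1)$, and $\epsilon_k^{-2}\mathcal T_k\to0$. So (8) yields
$$s\le C(\sqrt\delta+s)^2+C\delta,$$
with $C$ independent of $\delta$ and $s$. Letting $\delta\to0$ gives $s\le Cs^2$, which is false for small $s$. $\square$

**Proof of Thm. 4.2.** Take $\epsilon$ from Prop. 6.2. Let $X$ be the set of admissible processes with $\|x-\bar x\|\le\epsilon$, with the pseudometric $\|x-x'\|$. Choose $\mathcal A$ so small that $d(E^\alpha)\le\epsilon$ and $(x^\alpha,u^\alpha)\in X$ for $\alpha\in\mathcal A$. By (7) with $a=0$, Thm. 5.1 applies. It gives $r=\iota$ and assertion (i). It also gives, for $x$ near $\bar x$, a point $\alpha\in\mathcal A$ with $\Lambda(x-x^\alpha)=0$. For this $\alpha$, inequality (7) is assertion (ii). $\square$

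### 6.3 The reduction

Assume (H1)–(H3). Inactive constraints are satisfied automatically near $\bar x$, so we discard them and keep only the components $m_j$ with $j\in I_+$.

Let $\omega=(\zeta_0,\theta_1,\dots,\theta_N,\nu,\eta)$, with $\eta\in\mathbb R^\iota$, be near $\bar\omega:=(\bar\zeta(0),\tau_1,\dots,\tau_N,\bar\nu,0)$. Put $\theta_0=0$ and $\theta_{N+1}=T$. Let $\zeta=(x,p)$ be the continuous solution of
$$\dot x=\mathcal H^i_p(t,\zeta),\qquad-\dot p=\mathcal H^i_x(t,\zeta)+\sum_j\eta_j\phi_j(t)\quad\text{on }[\theta_i,\theta_{i+1}],\qquad\zeta(0)=\zeta_0 .$$
By Gronwall's inequality, $\zeta$ exists and is a Lipschitz function of $\omega$ in the supremum norm. By Lemma 6.1 and its proof, $\zeta=\bar\zeta$ when $\omega=\bar\omega$. Define the shooting map
$$\Psi(\omega):=\Big((-p(0),p(T))-\nabla h(e(x);\nu),\ \ m(e(x)),\ \ \big(\sigma_i(\theta_i,\zeta(\theta_i))\big)_{i=1}^N,\ \ \Lambda(x-\bar x)\Big).$$
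Its domain and target have the same dimension, and $\Psi(\bar\omega)=0$.

**Lemma 6.3.** *The map $\Psi$ is strictly differentiable at $\bar\omega$, and its derivative $\Psi'$ is invertible. If $\Psi'(w_0,\xi,\hat\nu,\hat\eta)=(0,0,0,\beta)$, then $\hat\eta_j=-\lambda_j\beta_j$ for each $j$.*

*Proof.* Take distinct points $\omega_k,\omega_k'\to\bar\omega$. Put $\epsilon_k=|\omega_k-\omega_k'|$, and suppose that $(\omega_k-\omega'_k)/\epsilon_k\to(w_0,\xi,\hat\nu,\hat\eta)$. The quotients $w_k:=(\zeta_k-\zeta_k')/\epsilon_k$ are uniformly bounded. They are uniformly Lipschitz except on the intervals between $\theta_{k,i}$ and $\theta'_{k,i}$. Across such an interval, $w_k$ changes by $\xi_i(b_i,-\gamma_i)+o(1)$.

By exactness of $M$ and dominated convergence, every limit $(y,q)$ of the $w_k$ solves
$$\begin{gathered}\dot y=Ay-B^2q,\qquad-\dot q=Qy+A^Tq+\sum_j\hat\eta_j\phi_j,\\ [y]_i=\xi_ib_i,\qquad[q]_i=-\xi_i\gamma_i,\qquad(y,q)(0)=w_0 .\end{gathered}$$
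This linear system has exactly one solution, so the whole sequence converges.

For the third component of $\Psi$, compare the two arcs at the time $\min\{\theta_{k,i},\theta'_{k,i}\}$. Near $\tau_i$, the function $\sigma_i$ grows along each arc at the rate $D_i+o(1)$. The difference quotient therefore tends to $D_i\xi_i+(\gamma_i,b_i)\cdot(y,q)(\tau_i-)$. The jump of $(y,q)$ is orthogonal to $(\gamma_i,b_i)$, so the left limit may be replaced by the average. Thus $\Psi$ is strictly differentiable, and $\Psi'(w_0,\xi,\hat\nu,\hat\eta)$ equals
$$\Big((-q(0),q(T))-\bar h''e(y)-\nabla m^T\hat\nu,\ \ \nabla m\,e(y),\ \ \big(D_i\xi_i+\gamma_i\cdot y_i^{av}+b_i\cdot q_i^{av}\big)_i,\ \ \Lambda y\Big).$$

Suppose that this is $(0,0,0,\beta)$. Put $v:=-Bq$. Then $z:=(y(0),v,\xi)$ belongs to $\mathcal C$ and has the arc $y$. Take any $\tilde z\in Z$, with arc $\tilde y$. Between switching times,
$$\frac d{dt}(q\cdot\tilde y)=-y\cdot Q\tilde y-v\cdot\tilde v-\sum_j\hat\eta_j\phi_j\cdot\tilde y .$$
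At $\tau_i$, the jump of $q\cdot\tilde y$ is
$$-\xi_i\gamma_i\cdot\tilde y_i^{av}+\tilde\xi_i\,b_i\cdot q_i^{av}=-\big(D_i\xi_i\tilde\xi_i+\xi_i\gamma_i\cdot\tilde y^{av}_i+\tilde\xi_i\gamma_i\cdot y^{av}_i\big).$$
Integrating, and using the first component of $\Psi'$, we obtain
$$\Omega(z,\tilde z)+\hat\nu\cdot\nabla m\,e(\tilde y)+\hat\eta\cdot\Lambda\tilde y=0 .\tag{14}$$
The choice $\tilde z=z^j$ gives $\hat\eta_j=-\lambda_j\beta_j$.

Now suppose that $\beta=0$. Then $\hat\eta=0$. The choice $\tilde z=z$ gives $\Omega(z)=0$, so $z=0$ by Lemma 3.2(ii). Next, (14) and (H3)(c) give $\hat\nu=0$, and the first component of $\Psi'$ gives $q(0)=0$. So $\Psi'$ is injective, and hence invertible. $\square$

**Proof of Thm. 4.3.** A map that is strictly differentiable at a point, with invertible derivative, has a Lipschitz local inverse which is strictly differentiable at the image point [6, Ch. 1]. Let $\omega(\beta):=\Psi^{-1}(0,0,0,\beta)$, with components $\theta_i(\beta)$, $\nu^\beta$, $\eta(\beta)$ and arc $\zeta^\beta=(x^\beta,p^\beta)$. By Lemma 6.3, $\eta(\cdot)$ is strictly differentiable at $0$, with derivative $-\operatorname{diag}(\lambda_j)$.

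As in Lemma 6.1, $\sigma_i$ is strictly increasing along $\zeta^\beta$, and it vanishes at $\theta_i(\beta)$. So on $(\theta_i(\beta),\theta_{i+1}(\beta))$ only the piece $\mathcal H^i$ attains the minimum. By (H3)(b) and measurable selection [16, Ch. 14], there is a measurable $u^\beta$ minimizing $H(t,\zeta^\beta(t),\cdot)$ over $U(t)$. Then $\nabla H(t,\zeta^\beta,u^\beta)=\nabla\mathcal H(t,\zeta^\beta)$ a.e.

The running cost along this process equals $\mathcal H-p^\beta\cdot\dot x^\beta$. It is therefore integrable, and $V(0)=\bar J$. The multipliers of the active inequalities remain positive. We have thus constructed an $a$-extremal $E^\beta$, with $a=\sum_j\eta_j(\beta)\phi_j$, and $d(E^\beta)\to0$ as $\beta\to0$.

Apply (7) with $E'=E^\beta$ and $\beta=\Lambda(x-\bar x)$. Then $\Lambda\Delta=0$ and $\int a\cdot\Delta\,dt=\eta(\beta)\cdot\Lambda\Delta=0$, which gives (4). The criterion for a strong local minimum follows from (4) and the admissibility of $(x^\beta,u^\beta)$.

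Apply (6) to $E^\beta$ and $E^{\beta'}$, in both orders. Since $x^\beta$ and $\eta(\beta)$ are Lipschitz in $\beta$,
$$|V(\beta')-V(\beta)+\eta(\beta)\cdot(\beta'-\beta)|\le C|\beta'-\beta|^2 .$$
Hence $\nabla V=-\eta$. In particular, $\nabla V$ is strictly differentiable at $0$, with derivative $\operatorname{diag}(\lambda_j)\le0$.

(a)⇒(c). Quadratic growth gives $V(\beta)\ge\bar J+\kappa\operatorname{dist}(x^\beta,\mathcal S)^2$ for small $\beta$. If $x\in\mathcal S$ is near $\bar x$, then (4) gives $V(\Lambda(x-\bar x))\le\bar J$. So $\Lambda(x-\bar x)$ lies in $S_0=\{V=\bar J\}$. Since $\bar x\in\mathcal S$, only such points $x$ affect $\operatorname{dist}(x^\beta,\mathcal S)$ when $\beta$ is small. Therefore $\operatorname{dist}(\beta,S_0)\le C\operatorname{dist}(x^\beta,\mathcal S)$, and Thm. 5.2 applies.

(c)⇒(b). We have $\eta=-\nabla V=0$, so the $E^\beta$ are extremals of (P). We may take $u^0=\bar u$. The map $\beta\mapsto x^\beta$ is one-to-one because $\Lambda(x^\beta-\bar x)=\beta$.

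(b)⇒(a). This is Thm. 4.2.

Finally, (c) gives $\lambda_j=0$ for all $j$. By Lemma 3.2, $\Omega\ge0$ on $\mathcal C$, with null space spanned by $z^1,\dots,z^\iota$. $\square$

**Proof of Cor. 4.4.** Let $U(t)$ be a small closed cube, of fixed size, centered at $\bar u(t)$. Prop. 3.1(i) applies, with $X(t)$ the identity matrix. Writing $R=H_{uu}$, we have
$$Q=H_{xx}-H_{xu}R^{-1}H_{ux},\qquad A=f_x-f_uR^{-1}H_{ux},\qquad B^2=f_uR^{-1}f_u^T .$$
For small $\alpha$, the weak extremals are extremals of the restricted problem, because $H$ is convex on the cube. They form an $r$-parameter family, because $\Gamma$ has rank $r$.

Take a non-zero $z\in\mathcal C$ with $\Gamma^Te(y)=0$. Let $B^\dagger$ be the pseudoinverse of $B$, and put
$$w:=R^{-1/2}f_u^TB^\dagger v,\qquad \upsilon:=R^{-1/2}w-R^{-1}H_{ux}y .$$
Then $|w|\le|v|$ and $\dot y=f_xy+f_u\upsilon$. Completing the square gives
$$2J_A(y,\upsilon)=\Omega_0(y)+\|w\|_2^2\le\Omega(z).$$
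So $\Omega(z)>0$ if $y\neq0$. If $y=0$, then $\Omega(z)=\|v\|_2^2>0$. Thus $\Omega$ is positive definite on a subspace of $\mathcal C$ of codimension at most $r$. Hence $\iota\le r$, and Thm. 4.2 applies.

Let $u^*(t,\zeta)$ be the minimizer of $H$ on the cube. By strong convexity, $\|u-u^*(\cdot,x,p^\alpha)\|_2^2\le CW(x,u;p^\alpha)$. Since $u^*$ is Lipschitz in $\zeta$ and $u^\alpha=u^*(\cdot,x^\alpha,p^\alpha)$, the asserted estimate follows. $\square$

## 7 Periodic Optimal Control

Suppose that $f,L,g,U$ do not depend on $t$, that $c=0$, and that the only endpoint constraint is $x(0)=x(T)$. Extend $\bar E$ periodically.

**Theorem 7.1.** *Assume (H1) and (H2). Suppose that $\bar x$ is not constant and that the state constraints are inactive at $t=0$. If $\iota\le1$, then $\iota=1$ and, for some $\kappa>0$,*
$$J(x,u)-\bar J\ge\kappa\min_\alpha\|x-\bar x(\cdot+\alpha)\|^2\tag{15}$$
*for all admissible processes with $\|x-\bar x\|$ small. If (H3) also holds, then (15) is equivalent to $\iota=1$.*

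*Proof.* Transversality shows that the periodic extension of $\bar p$ is continuous at $0$. The small time shifts of $\bar E$ are therefore extremals, with $d(E^\alpha)\to0$. Their trajectories are distinct because $\bar x$ is not constant. Thm. 4.2 gives the first assertion.

Conversely, (15) implies quadratic growth. Under (H3), Thms. 4.3 and 4.2 then provide an $\iota$-parameter family of cost $\bar J$. By (15), its trajectories lie in the set of time shifts of $\bar x$, which is a topological circle. Invariance of domain gives $\iota\le1$. $\square$

This extends [10, Thm. 7.1] to bang-bang, saturated and state constrained extremals that satisfy (H2), with the conclusion strengthened to strong optimality and quadratic growth.

## 8 Examples

**A bang-bang problem.** Let $k>0$. Let $F$ be an even $C^2$ function with $F(x)>F(1)$ for $|x|<1$ and $\vartheta:=-F'(1)>0$. Consider
$$\begin{cases}\text{Minimize }\frac k2x_2(4)^2+\int_0^4F(x_1)\,dt\\ \text{subject to }\dot x_1=u\in[-1,1],\quad\dot x_2=x_1,\quad x_1(0)=x_1(4),\quad x_2(0)=0 .\end{cases}$$
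Let $\bar x_1$ be the triangular wave with $\bar x_1(0)=0$ and with control $+1,-1,+1$ on $[0,1]$, $[1,3]$, $[3,4]$. This defines an extremal, with $\bar p_1=-\bar u\,(F(\bar x_1)-F(1))$ and $\bar p_2=0$. Shifting $(\bar x_1,\bar u,\bar p_1)$ in time, and recomputing $x_2$, produces a one-parameter family.

Prop. 3.1(ii) applies, since only second derivatives in $x$ of the running cost are involved. We find $\sigma_1=2p_1$, $\sigma_2=-2p_1$, $D_1=D_2=2\vartheta$, $\gamma_i=0$ and $B=0$. Hypothesis (H3) holds.

On $\mathcal C$ we have $\xi_1=\xi_2=:\xi$. For some $s\in\mathbb R$, the function $y_1$ equals $s-\xi$ on the rising arcs and $s+\xi$ on the falling arc. Then $y_2(4)=4s$, and
$$\Omega=16ks^2-4\vartheta(s^2+\xi^2)+4\vartheta\xi^2+\|v\|_2^2=4(4k-\vartheta)s^2+\|v\|_2^2 .$$
If $4k>\vartheta$, then $\iota=1$. By Thm. 4.2 the wave is a strong local minimizer with quadratic growth. It need not be a global minimizer, since $F$ is unrestricted away from $[-1,1]$.

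If $4k\le\vartheta$, then $\iota=2$. The processes of Thm. 4.3 have two switchings and $x_1(0)=x_1(4)$, so their first components have the form $s+\bar x_1(\cdot+\alpha)$. By invariance of domain, $\beta\mapsto(s,\alpha)$ is a local homeomorphism. In these coordinates $V$ is
$$j(s)=8ks^2+2\int_{s-1}^{s+1}F(x)\,dx .$$
So the wave is a strong local minimizer exactly when $j$ has a local minimum at $0$, which is impossible if $4k<\vartheta$. Quadratic growth holds exactly when $F(1+s)-F(1-s)=-8ks$ for all small $s$. This identity constrains $F$ only near $\pm1$. The resulting two-parameter family exists even though the translation $x_1\mapsto x_1+s$ need not preserve the cost.

**The role of strict complementarity.** Take $n=3$, $f=0$, $L=0$ and $U=\{0\}$, so that trajectories are points of $\mathbb R^3$. Minimize
$$c=x_2^2+4x_2x_3+x_3^2-6\psi(x_1)(x_2+x_3)+6\psi(x_1)^2\qquad\text{subject to }x_2\ge0,\ x_3\ge0,$$
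where either $\psi=0$, or $\psi(x_1)=\exp(-1/x_1^2)$ with $\psi(0)=0$. In both cases the points $(\alpha,\psi(\alpha),\psi(\alpha))$ form a one-parameter family of extremals, with zero cost and zero multipliers. At the origin $\iota=2$, and the data of the two problems have the same derivatives of all orders.

In the first case $c\ge x_2^2+x_3^2$ on the feasible set, so quadratic growth holds, although there is no two-parameter family. Thus the positivity of multipliers in (H3)(a) cannot be dropped from Thm. 4.3.

In the second case $c(\alpha,3\psi(\alpha),0)=-3\psi(\alpha)^2$, so the origin is not a local minimizer. Yet the Hessian is positive on the non-zero vectors of the cone $\{y_1=0,\ y_2\ge0,\ y_3\ge0\}$. Thus the critical subspace in Thm. 4.2 cannot be replaced by the critical cone.

## Appendix

**Proof of Prop. 3.1.** (i) By strong convexity, the minimizer $u^*(t,\zeta)$ of $H$ is unique and is Lipschitz in $\zeta$, uniformly in $t$. Hence $\nabla\mathcal H=H_\zeta(t,\zeta,u^*)$ is bounded and Lipschitz near $\mathcal G$, and (H2) holds with $N=0$.

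Fix $t$. The point $u^*(t,\zeta)$ minimizes the linear function $u\mapsto H_u(t,\zeta,u^*)\cdot u$ on the polytope $U(t)$. It therefore lies in $F(t)$ when $\zeta$ is near $\bar\zeta(t)$. Put $\upsilon:=u^*(t,\zeta+w)-u^*(t,\zeta)$. Then $\upsilon=O(|w|)$, $\upsilon$ is parallel to $F(t)$, and $H_u(t,\zeta,u^*)\cdot\upsilon\ge0$. By Taylor's formula, the left side of (2) is at least $\frac12(w,\upsilon)\cdot\nabla^2_{\zeta,u}H\,(w,\upsilon)-o(|w|^2)$. Minimizing over vectors $\upsilon$ parallel to $F(t)$ gives (2).

If $\bar u(t)$ is relatively interior to $F(t)$, then $u^*$ is locally the unconstrained minimizer on the affine hull of $F(t)$. By the implicit function theorem, $\mathcal H(t,\cdot)$ is then of class $C^2$ near $\bar\zeta(t)$, with Hessian $M(t)$ at that point.

(ii) Let $\mathcal H^i$ be $H$ evaluated at the vertex used on the $i$th arc. By compactness and continuity, (H2) holds once $\delta_0$ and $\mathcal O$ are small. Except at the switching times, $\mathcal H(t,\cdot)$ agrees near $\bar\zeta(t)$ with one of these $C^2$ functions. $\square$

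**Proof of Lemma 3.2.** The form $\Omega$ is the sum of the coercive form $|y_0|^2+\|v\|_2^2+\sum D_i\xi_i^2$ and a remainder. By the Arzelà–Ascoli theorem the remainder is weakly sequentially continuous, and it vanishes when $y=0$.

It follows that $\Omega+\rho\|y\|_2^2$ is coercive for some $\rho>0$. Otherwise there would be unit vectors $z_k$ with $\Omega(z_k)+k\|y_k\|_2^2\le1/k$. Any weak limit would have $y=0$, so the remainder would tend to zero. This contradicts the coercivity of the first form.

Use $\Omega+\rho\|y\|_2^2$ as the squared norm on $\mathcal C$. The form $\|y\|_2^2$ is then represented by a compact non-negative self-adjoint operator. Let $z^j$ be its finitely many eigenvectors with eigenvalues $t_j\ge1/\rho$, chosen with $L^2$-orthonormal arcs. Then (i) holds with $\lambda_j=1/t_j-\rho\le0$. Their orthogonal complement is $\{\Lambda y=0\}$, and $\Omega$ is positive definite there. Since $\Omega\le0$ on their span, their number is $\iota$. $\square$

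**Proof of Prop. 3.3.** Put $\tilde v:=v+BPy$ and $\tilde\xi_i:=\chi_i^{1/2}\big(\xi_i+k_i\cdot y(\tau_i-)/\chi_i\big)$. This change of variables is an isomorphism of $Z$. Between switching times,
$$y\cdot Qy+|v|^2=|\tilde v|^2-\tfrac d{dt}(y\cdot Py).$$
At $\tau_i$, the sum of $D_i\xi_i^2+2\xi_i\gamma_i\cdot y_i^{av}$ and the jump of $y\cdot Py$ is $\tilde\xi_i^2$. Therefore
$$\Omega=\|\tilde v\|_2^2+|\tilde\xi|^2+e(y)\cdot\big(\bar h''+\operatorname{diag}(P(0),-P(T))\big)e(y).$$
Moreover $y(T)=\Phi(T,0)y_0+\mathcal L(\tilde v,\tilde\xi)$, where $\mathcal L$ is a bounded linear map with $\mathcal L\mathcal L^*=G$. By polar decomposition, there is an isometry from $(\ker\mathcal L)^\perp$ onto the range of $G$ under which $\mathcal L$ becomes $G^{1/2}$. So $\Omega$ and the finite dimensional form differ only by orthogonal summands, on $\ker\mathcal L$ and $\ker G$ respectively. These summands are positive definite and do not enter the constraints, so they do not affect $\iota$. $\square$
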